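# A SHORT PROOF OF FINITE-LENGTH CONVERGENCE FOR INEXACT HALF-QUADRATIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Robini, Yang, and Zhu for inexact half-quadratic optimization. Suppose the objective has admissible potentials and the Kurdyka-Łojasiewicz (KL) property, the inner problems are solved to a fixed relative accuracy, and the starting point lies in a generalized cup. The theorem states that the iterates then have finite length and converge to a stationary point. The proof follows a single scalar, the square root of the decrease predicted by the quadratic surrogate. This scalar bounds the steps because a sublevel set of the surrogate must fit inside the cup. It is summable because its sum over the visits to a small ball is finite and finitely many such balls cover the iterates. We need no uniform KL inequality, no induction trapping the iterates near a cluster point, and no lower eigenvalue estimate. The proof also shows that the null-space condition of the original theorem can be dropped.

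*Key words and phrases.* half-quadratic optimization, majorization-minimization, Kurdyka-Łojasiewicz inequality, finite length, inverse problems.

## 1. Introduction

**1.1. Motivations and background.** Many regularized inverse problems lead to minimizing a function $\Theta:\mathbb R^n\to\mathbb R$ of the form

$$\Theta(x):=\sum_{k=1}^K\theta_k\big(\|A_kx-a_k\|\big),\tag{1.1}$$

where $A_k\in\mathbb R^{n_k\times n}$ and $a_k\in\mathbb R^{n_k}$. Following [1], a *potential* $\theta_k:\mathbb R_+\to\mathbb R$ is *admissible* when it meets three requirements:

- **(C1)** it is increasing and not constant;
- **(C2)** it is continuous on $\mathbb R_+$ and continuously differentiable on $(0,+\infty)$;
- **(C3)** the ratio $\theta_k^\dagger(t):=\theta_k'(t)/t$ is bounded and decreasing on $(0,+\infty)$.

The fully half-quadratic (FHQ) algorithm [2, 3] replaces $\Theta$ at each iteration by a weighted least-squares surrogate. Its inexact version only has to achieve a fixed fraction of the largest possible decrease of this surrogate.

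Robini, Yang, and Zhu [1, Theorem 5.5] proved that an inexact FHQ sequence has finite length and converges to a stationary point, provided that it starts in a generalized cup (Definition 4.1) and $\Theta$ is a KL function (Definition 5.1). Besides (C1)–(C3), they assume that

- **(C4)** the matrices $A_k$ whose potentials are strictly increasing have no common nonzero null vector.

Their proof first describes the set of cluster points, using Meyer's theorem on set-valued maps [4] and results from [3, 5]. It then makes the KL inequality uniform near this set and combines it with two-sided eigenvalue estimates for the surrogates.

Meyer's theorem can be avoided with known tools. The shortest such route we know has three steps:

1. Keep the iterates in the cup by the capture argument of Jacobson and Fessler [5].
2. Derive from (C4) a uniform positive lower bound on the curvature of the surrogates, and hence a descent condition involving the step length.
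3. Prove an abstract convergence theorem for descent sequences.

The last step has two standard proofs. One shows by induction that the iterates are eventually trapped in a ball around a cluster point, as in Absil, Mahony, and Andrews [6] and Attouch, Bolte, and Svaiter [7]. The other uses the uniform KL inequality of Bolte, Sabach, and Teboulle [8, Lemma 6], on which recent analyses still rely [9, 10].

Closest to the present work is the analysis of a majorize-minimize subspace method by Chouzenoux, Jezierska, Pesquet, and Talbot [11, Theorem 3], which proceeds by summing gradient norms. It assumes coercivity, uniformly positive curvature, and a power-type Łojasiewicz inequality valid on entire bounded sets. Quadratic surrogates for nonconvex objectives are studied further in [12], whose proofs we have not been able to compare with ours.

**1.2. Contributions and organization.** We prove the theorem of [1] under its original hypotheses, with (C4) removed (Theorem 5.3). Only elementary calculus, linear algebra, and compactness are used. Two observations shorten the route above.

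The first merges steps 1 and 2. The inclusion that keeps the next iterate in the cup also bounds the step length, by dilation (Lemma 4.2). This is why (C4) disappears.

The second replaces step 3. We sum only over those iterates that lie in a given KL ball, and let the sequence enter and leave the ball freely. Compactness then gives summability over all indices (Lemma 5.2).

The other ingredients are classical. Majorization by concavity is the basis of half-quadratic methods [2], the confinement argument is that of [5], and the telescoping estimate is the discrete form [6, 7, 11] of an argument of Łojasiewicz and Kurdyka [13, 14]. A finite cover also underlies [8, Lemma 6], where it serves to merge local KL inequalities; here it is applied directly to a series. We have not found the two observations above in the literature, though both are elementary and may have been noticed before.

Section 2 fixes the notation and Section 3 describes the algorithm. Sections 4 and 5 develop the two observations and prove the theorem. Section 6 deduces the version for potentials that are tame in a common o-minimal structure; it is the only place where outside results are invoked. We conclude in Section 7.

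## 2. Notation

Monotonicity is meant in the weak sense unless we say "strictly." We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|v\|_M:=(v^TMv)^{1/2}$ for the seminorm associated with a positive semidefinite matrix $M$. The open ball of radius $r$ around $z$ is $\mathscr B(z,r)$, and $\partial\mathcal B$ is the boundary of a set $\mathcal B$. We abbreviate $\{x:f(x)<h\}$ to $\{f<h\}$, and likewise for other inequalities. A sequence $(x^{(p)})_{p\in\mathbb N}$ has *finite length* if $\sum_p\|x^{(p+1)}-x^{(p)}\|<\infty$.

Throughout, $\Theta$ has the form (1.1) and its potentials satisfy (C1)–(C3). Condition (C4) is not assumed.

## 3. The inexact FHQ algorithm

We first construct the surrogate, then define the algorithm and record two standard estimates. Set $\theta_k^\dagger(0):=\lim_{t\to0^+}\theta_k^\dagger(t)$, which is finite by (C3), and let

$$u_k(x):=\tfrac12\|A_kx-a_k\|^2,\qquad \varepsilon_k(x):=\theta_k^\dagger\big(\|A_kx-a_k\|\big),\qquad M(x):=\sum_k\varepsilon_k(x)A_k^TA_k.$$

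By (C1) and (C3), $0\le\varepsilon_k(x)\le\theta_k^\dagger(0)$. Hence $M(x)$ is positive semidefinite, with norm at most $L:=1+\sum_k\theta_k^\dagger(0)\|A_k\|^2$. The *surrogate* at $x$ is the convex quadratic function

$$Q_x(y):=\Theta(x)+\sum_k\varepsilon_k(x)\big(u_k(y)-u_k(x)\big).\tag{3.1}$$

**Lemma 3.1** (Majorization). *The objective $\Theta$ is $C^1$, and for all $x,y\in\mathbb R^n$,*

$$\Theta(y)\le Q_x(y)=\Theta(x)+(y-x)^T\nabla\Theta(x)+\tfrac12\|y-x\|_{M(x)}^2.\tag{3.2}$$

*Proof.* The function $\psi_k(u):=\theta_k(\sqrt{2u})$ is continuous on $\mathbb R_+$. For $u>0$ it has derivative $\theta_k^\dagger(\sqrt{2u})$, which is continuous, is decreasing, and has a finite limit at zero. So $\psi_k$ is concave and $C^1$ on $\mathbb R_+$, and $\psi_k'(u_k(x))=\varepsilon_k(x)$.

Since $\Theta=\sum_k\psi_k\circ u_k$, the chain rule shows that $\Theta$ is $C^1$ with $\nabla\Theta(x)=\sum_k\varepsilon_k(x)\nabla u_k(x)$. The equality in (3.2) is therefore the Taylor expansion of (3.1) at $x$. The inequality follows by bounding each $\psi_k$ by its tangent at $u_k(x)$. □

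By (3.2), $Q_x$ is the surrogate denoted by $\overline\Theta(x,\cdot)$ in [1]. Up to a constant it is a least-squares function with nonnegative weights, so it has a minimizer $\hat x$. Since $Q_x(x)=\Theta(x)$, we can define

$$\sigma(x):=\big(\Theta(x)-\min Q_x\big)^{1/2}.$$

Expanding $Q_x$ at $\hat x$ gives

$$Q_x(z)=\Theta(x)-\sigma(x)^2+\tfrac12\|z-\hat x\|_{M(x)}^2\qquad\text{for all }z\in\mathbb R^n.\tag{3.3}$$

**Definition 3.2** (Inexact FHQ sequence [1]). For $\mu\in(0,1)$, put

$$\Phi_\mu(x):=\big\{y\in\mathbb R^n: Q_x(y)-\min Q_x\le\mu\,\sigma(x)^2\big\}.$$

An *inexact FHQ sequence* is a sequence satisfying $x^{(p+1)}\in\Phi_\mu(x^{(p)})$ for every $p$, with $\mu\in(0,1)$ independent of $p$.

**Lemma 3.3** (Descent and gradient bounds). *For every $x\in\mathbb R^n$ and $y\in\Phi_\mu(x)$,*

$$(1-\mu)\,\sigma(x)^2\le\Theta(x)-\Theta(y)\qquad\text{and}\qquad\|\nabla\Theta(x)\|\le\sqrt{2L}\,\sigma(x).\tag{3.4}$$

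*Proof.* The first bound follows from $\Theta(y)\le Q_x(y)\le\Theta(x)-(1-\mu)\sigma(x)^2$. For the second, let $g:=\nabla\Theta(x)$. By (3.2),

$$\min Q_x\le Q_x(x-g/L)\le\Theta(x)-\|g\|^2/(2L).\qquad\square$$

## 4. Exploiting the generalized cup

We now show that, inside a cup, $\sigma$ also controls the step length.

**Definition 4.1** (Generalized cup [1]). A *generalized cup* of $\Theta$ is a nonempty set

$$\mathcal G=\mathcal B\cap\{\Theta<h\},\qquad h:=\min_{\partial\mathcal B}\Theta,\tag{4.1}$$

where $\mathcal B\subset\mathbb R^n$ is bounded.

**Lemma 4.2** (Confinement and step bound). *Let $\mathcal G$ and $h$ be as in (4.1), and let $D$ be the diameter of $\mathcal G$. If $x\in\mathcal G$ and $y\in\Phi_\mu(x)$, then $y\in\mathcal G$ and*

$$\|y-x\|\le\frac{D\,\sigma(x)}{\sqrt{h-\Theta(x)}}.\tag{4.2}$$

*Proof.* The set $\mathcal E:=\{Q_x<h\}$ is convex and contains the point $x$ of $\mathcal B$. It does not meet $\partial\mathcal B$, where $Q_x\ge\Theta\ge h$. Hence $\mathcal E\subseteq\mathcal B$, and since $\Theta\le Q_x$, we get $\mathcal E\subseteq\mathcal G$. In particular $y\in\mathcal G$, because $Q_x(y)\le\Theta(x)<h$.

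Let $\lambda>0$ satisfy $\lambda^2\sigma(x)^2<h-\Theta(x)$. For $z\in\{x,y\}$ we have $Q_x(z)\le\Theta(x)$, so $\frac12\|z-\hat x\|_{M(x)}^2\le\sigma(x)^2$ by (3.3). Using (3.3) again,

$$Q_x\big(\hat x+\lambda(z-\hat x)\big)\le\Theta(x)+\lambda^2\sigma(x)^2<h.$$

Thus $\hat x+\lambda(x-\hat x)$ and $\hat x+\lambda(y-\hat x)$ both lie in $\mathcal G$, and so $\lambda\|y-x\|\le D$. Letting $\lambda$ increase to $\sqrt{h-\Theta(x)}/\sigma(x)$, or to $+\infty$ if $\sigma(x)=0$, gives (4.2). □

*Remark 1.* In [1], Condition (C4) makes the matrices $M(x)$ positive definite. In a cup this is automatic: if $M(x)v=0$ with $v\ne0$, then by (3.3) the bounded set $\mathcal E$ would contain the line $\hat x+\mathbb Rv$. The inner problems therefore have unique solutions at all points of $\mathcal G$.

## 5. Exploiting the KL property

It remains to show that $\sigma$ is summable along the iterates. After recalling the KL property in the form used in [1], we prove this in Lemma 5.2 and deduce the main theorem.

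**Definition 5.1** (KL function). A function $f\in C^1(\mathbb R^n)$ is a *KL function* if, for each stationary point $z$, there are $\alpha,r>0$ and a positive, strictly increasing, concave $C^1$ function $\varphi$ on $(0,\alpha)$ such that

$$\varphi'\big(f(y)-f(z)\big)\,\|\nabla f(y)\|\ge1\quad\text{whenever }y\in\mathscr B(z,r)\text{ and }0<f(y)-f(z)<\alpha.\tag{5.1}$$

**Lemma 5.2** (Summability by localization). *Let $f$ be a KL function and let $(x^{(p)})_p$ be a bounded sequence. Suppose there are constants $a,b>0$ and numbers $\sigma_p\ge0$ such that, for all $p$,*

$$a\,\sigma_p^2\le f(x^{(p)})-f(x^{(p+1)})\qquad\text{and}\qquad\|\nabla f(x^{(p)})\|\le b\,\sigma_p.\tag{5.2}$$

*Then $\sum_p\sigma_p<\infty$.*

*Proof.* The values $f(x^{(p)})$ decrease to a finite limit $\ell$. Put $t_p:=f(x^{(p)})-\ell$. Since $a\sigma_p^2\le t_p$, we have $\sigma_p\to0$. We may also assume that every $t_p$ is positive, as otherwise $\sigma_p$ is eventually zero.

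Finitely many members of any open cover of $\mathbb R^n$ cover the bounded sequence. So it suffices to find, around each point $z$, an open ball $\mathcal U$ such that

$$\sum_{p\,:\,x^{(p)}\in\,\mathcal U}\sigma_p<\infty.\tag{5.3}$$

If $z$ is not a cluster point, take a ball that is visited only finitely often. If $z$ is a cluster point, then $f(z)=\ell$ and $\nabla f(z)=0$ by continuity. Take $\alpha,r,\varphi$ from (5.1), set $\mathcal U:=\mathscr B(z,r)$, and choose $q$ with $t_q<\alpha$. For $p\ge q$ with $x^{(p)}\in\mathcal U$, we have $1\le b\,\varphi'(t_p)\,\sigma_p$. Multiplying by $a\sigma_p$, then using (5.2) and the concavity of $\varphi$, we obtain

$$a\,\sigma_p\le b\,\varphi'(t_p)\,(t_p-t_{p+1})\le b\,\big(\varphi(t_p)-\varphi(t_{p+1})\big).$$

The right-hand side is nonnegative for *every* $p\ge q$, whether or not $x^{(p)}\in\mathcal U$, and its sum over all $p\ge q$ is at most $b\,\varphi(t_q)$. This proves (5.3). □

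**Theorem 5.3** (Finite-length convergence). *Let $\Theta$ be a KL function of the form (1.1) whose potentials satisfy (C1)–(C3). Every inexact FHQ sequence $(x^{(p)})_p$ that starts in a generalized cup of $\Theta$ has finite length and converges to a stationary point of $\Theta$. Moreover, $\sum_p\|\nabla\Theta(x^{(p)})\|<\infty$.*

*Proof.* By Lemma 4.2, the sequence stays in the cup and so is bounded. By Lemma 3.3, the numbers $\sigma_p:=\sigma(x^{(p)})$ satisfy (5.2) with $f=\Theta$, $a=1-\mu$, and $b=\sqrt{2L}$. Hence $\sum_p\sigma_p<\infty$. Since $\Theta(x^{(p)})\le\Theta(x^{(0)})<h$, the bounds (4.2) and (3.4) give

$$\|x^{(p+1)}-x^{(p)}\|\le\frac{D\,\sigma_p}{\sqrt{h-\Theta(x^{(0)})}}\qquad\text{and}\qquad\|\nabla\Theta(x^{(p)})\|\le\sqrt{2L}\,\sigma_p.$$

Both series therefore converge. The first shows that the sequence has a limit, and the second that $\nabla\Theta$ vanishes there. □

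*Remark 2.* Lemma 5.2 makes no assumption on the distance between consecutive iterates, and this is the source of its brevity. The trapping argument must normalize $\varphi$ at zero, select an index at which both the distance to a cluster point and $\varphi(t_p)$ are small, and carry the step bound through an induction. The uniformization argument must show that the cluster set attracts the sequence and construct a single $\varphi$ valid on a neighborhood of that set. None of these steps occurs above. Trapping has the advantage of needing the KL inequality at only one cluster point, but the theorem of [1] assumes it at all stationary points.

## 6. Tame potentials

For completeness, we deduce the form of the theorem used in applications, following the reduction in [1, Section 6.1]. We refer to [15] for o-minimal structures on the real field and for the stability of definable functions under sums, composition, and differentiation. Two published results are needed, for a given o-minimal structure $\mathcal M$.

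- *Kurdyka's inequality* [14, Theorem 1]. Let $f$ be a positive, definable $C^1$ function on a bounded open set. There are $\alpha>0$ and a positive, strictly increasing, definable $C^1$ function $\varphi$ on $(0,+\infty)$ such that $\varphi'(f(y))\|\nabla f(y)\|\ge1$ whenever $f(y)<\alpha$.
- *Monotonicity* [15]. A definable function on $(0,+\infty)$ is monotone on $(0,\beta]$ for all sufficiently small $\beta>0$.

**Definition 6.1** (Tame potential). A potential is *tame in* $\mathcal M$ if its restriction to $[0,\rho)$ is definable in $\mathcal M$ for every $\rho>0$.

**Corollary 6.2** (Convergence for tame potentials). *Suppose the potentials satisfy (C1)–(C3) and are all tame in the same o-minimal structure. Then every inexact FHQ sequence starting in a generalized cup of $\Theta$ has finite length and converges to a stationary point.*

*Proof.* By Theorem 5.3, we need only check (5.1) at a stationary point $z$. On $\mathscr B(z,1)$, the functions $\|A_kx-a_k\|$ are bounded and semialgebraic, so the restriction of $\Theta$ to this ball is definable. If $\mathcal O:=\mathscr B(z,1)\cap\{\Theta>\Theta(z)\}$ is empty, there is nothing to check.

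Otherwise, apply Kurdyka's inequality to $\Theta-\Theta(z)$ on $\mathcal O$, and choose $\beta<\alpha$ so that $\varphi'$ is monotone on $(0,\beta]$. If $\varphi'$ is decreasing there, then $\varphi$ is concave on $(0,\beta)$. If it is increasing, replace $\varphi$ by $t\mapsto(1+\varphi'(\beta))\,t$. In both cases (5.1) holds with $r=1$ and with $\beta$ in place of $\alpha$. □

*Example 1* (An objective violating (C4)). Let every $\theta_k$ be Tukey's biweight $1-\max\{0,1-t^2/6\}^3$, as in robust regression. This potential is admissible and semialgebraic. It is also eventually constant, so (C4) fails for every choice of the matrices $A_k$, and [1, Theorem 5.5] does not apply. Corollary 6.2 nevertheless gives finite-length convergence from any point of a generalized cup. Every strict local minimizer has a neighborhood that is such a cup, as is seen by taking $\mathcal B$ to be a small ball around it.

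## 7. Conclusion

For a KL objective with admissible potentials and a starting point in a generalized cup, the convergence of the inexact FHQ algorithm reduces to the summability of the single sequence $\sigma(x^{(p)})$. The cup bounds the steps by this sequence, and the local KL inequalities sum it one ball at a time. This proves [1, Theorem 5.5] in full and without Condition (C4). The convergence rates, the results for non-KL objectives, and the conjugate gradient implementation in [1] are separate statements that we have not revisited.
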